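# Learning the Agreement of Boxes by Pushing Examples Into Corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

A teacher with gaps in its knowledge labels some examples positive, some negative, and the rest "?". Frazier, Goldman, Mishra and Pitt showed that if these labels are the agreement of $s$ boxes in $d$ dimensions, and positive examples can be sampled, then the labeling can be learned with membership queries in time polynomial in $s$ and $9^d$. We give a short, self-contained proof of this theorem that meets their time and sample bounds. The learner pushes each misclassified example away from one fixed positive example, as far as it can go without changing its label. The example always stops at a corner of one of $s+1$ boxes, and a union bound finishes the proof.

> *"Simplify, simplify."*
> – Henry David Thoreau (1817–1862)

## 1 Introduction

Concept learning usually presumes a teacher who can classify everything. Suppose instead that several inspectors judge a machine part by $d$ measurements, each inspector using a different set of tolerances. Some parts pass every inspection, some fail every inspection, and the rest are in dispute. A learner should be able to recognize all three kinds. Frazier, Goldman, Mishra and Pitt [7] formalized this task as learning from a *consistently ignorant teacher*, and their main theorem concerns the case of axis-parallel boxes.

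This paper gives (1) a single procedure that does the work of the three subroutines in their algorithm, and (2) an analysis of it consisting of one geometric lemma and one union bound. The proof relies on no earlier result.

**The Model:** A *box* in $d$-dimensional Euclidean space $E^d$ is a product of $d$ intervals, which need not be closed or bounded.

**Definition 1** *The* agreement *of boxes $B_1,\dots,B_s$ is the function*

$$
f(x)=\begin{cases}1&\text{if $x$ lies in all of the boxes,}\\ 0&\text{if $x$ lies in none of them,}\\ ?&\text{otherwise.}\end{cases}
$$

The learner receives labeled examples $(x,f(x))$, with $x$ drawn independently from an arbitrary unknown distribution $D$. It may also ask for $f$ at any point it chooses (a *membership query*). A PAC-MEMB algorithm must, with probability at least $1-\delta$, output a ternary hypothesis $h$ whose *error* $\Pr_{x\sim D}[h(x)\ne f(x)]$ is at most $\epsilon$. We take $0<\epsilon,\delta\le 1/2$.

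As in [7], the probability $p^+$ of drawing an example labeled 1 is nonzero, and the learner uses $s$ and $p^+$ to choose its sample size. An oracle call or an operation on a coordinate takes unit time.

**The Result:** Theorem 9 of [7] states that the agreement of $s$ boxes is PAC-MEMB learnable from $O(m)$ examples in time $O(sm)$, where

$$
m=\frac{9^d}{\epsilon^2}\log\frac{3^d}{\delta}+\frac{9^d}{\epsilon^2}\,ds\log s\,\log\frac{3^d}{\epsilon}+\frac1{p^+}\log\frac1\delta. \tag{1}
$$

Theorem 2 below obtains these bounds, with room to spare, under the same assumptions and by a simpler algorithm. The same argument also yields Theorem 7 of [7], on unions of origin-incident boxes.

## 2 Related Work

The proof in [7] has several stages. It estimates the intersection of the boxes, corrects the estimate with membership queries, and extends the faces of the result to cut space into $3^d$ regions. Each outer region is translated, projected, and passed to a separate learner for unions of origin-incident boxes. The error analysis uses the learning theorem of Blumer et al. [3], their bound on the VC-dimension of unions, and Chernoff bounds for the number of examples in each region.

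We did not have the journal version [8] at hand. As we recall it, that version replaces the $3^d$ regions by the $2^d$ orthants around one positive example. We therefore claim neither the use of a single positive example as a center nor the resulting smaller exponential. Such a decomposition still learns the intersection separately, solves one subproblem per orthant, and assembles the answers. The proof here has no subproblems, treats the labels 1 and "?" by the same rule, and uses no VC theory.

Our tools have familiar sources. Moving an example to an extreme point with the same label is how Valiant [11] and Angluin [1] learn monotone DNF. Ordering the domain relative to a chosen point is the starting idea of Bshouty's monotone theory [4]. Queries that change one coordinate to a value seen in the sample occur in the procedure Expand of [7], where they serve only to correct the estimated intersection. Our observation is that such queries, started from each misclassified example, solve the whole problem. The union bound is the sample compression argument of Littlestone and Warmuth [9] (see also Floyd and Warmuth [6]), which we give in full.

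In the exact learning model, Bshouty, Goldberg, Goldman and Mathias [5] learn unions of discretized boxes in constant dimension. So do Markgraf, Stan and Lin [10], who also search for corners one coordinate at a time. Beimel and Kushilevitz [2] allow high dimension when, for instance, the boxes are disjoint or logarithmically few.

## 3 Learning Agreements of Boxes

Let $f$ be the agreement of $B_1,\dots,B_s$, and let $B_0$ be the box $B_1\cap\dots\cap B_s$. Order the labels by $0<{?}<1$, and fix a point $p$ with $f(p)=1$.

**Definition 2** *Write $x\preceq y$ if, for every $i$, the coordinate $x_i$ lies between $p_i$ and $y_i$, inclusive.*

This relation is reflexive and transitive. If $x\preceq y$, then any box containing $p$ and $y$ contains $x$. Every $B_j$ contains $p$, so labels can only decrease as we move away from $p$:

$$
x\preceq y\quad\Longrightarrow\quad f(x)\ge f(y). \tag{2}
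$$

### 3.1 Pushing an Example Into a Corner

Let $S$ be a sample, and let $V_i$ be the set of $i$th coordinates of its points.

**Definition 3** *A* grid corner *of the box $I_1\times\dots\times I_d$ is a point whose $i$th coordinate, for every $i$, is the smallest or the largest member of $V_i\cap I_i$.*

A box has at most $2^d$ grid corners. The procedure in Figure 1 finds one.

> **Push**$(x)$
>
> 1. Set $z:=x$.
> 2. For each $i\in\{1,\dots,d\}$ and each $y\in S$:
>    - (a) Let $z'$ be $z$ with its $i$th coordinate replaced by $y_i$.
>    - (b) If $z\preceq z'$ and a membership query shows that $f(z')=f(x)$, set $z:=z'$.
> 3. Return $z$.

Figure 1: Moving an example away from $p$ without changing its label.

**Lemma 1** *Let $x\in S$ with $f(x)\neq0$, and let $c=\mathrm{Push}(x)$. Then $x\preceq c$, $f(c)=f(x)$, and $c$ is a grid corner of one of $B_0,\dots,B_s$.*

**Proof:** By construction $c_i\in V_i$ for all $i$, and every value taken by $z$ satisfies $z\preceq c$ and $f(z)=f(c)$. This gives the first two claims.

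If $f(c)=1$, let $B=B_0$. Otherwise let $B$ be any $B_j$ containing $c$. In both cases $B=I_1\times\dots\times I_d$ contains $p$ and $c$, and $f\ge f(c)$ throughout $B$.

Fix $i$ and assume $c_i\ge p_i$. We show that $c_i$ is the largest member of $V_i\cap I_i$. (Symmetrically, if $c_i<p_i$ then it is the smallest.) Suppose that some $t\in V_i\cap I_i$ exceeds $c_i$, and consider $z$ and $z'$ at a step when $t$ was tried in coordinate $i$. Since $z\preceq c$, we have $z\in B$ and $p_i\le z_i\le c_i<t$. Hence $z'\in B$ and $z\preceq z'$, so

$$f(c)\le f(z')\le f(z)=f(c).$$

The move to $z'$ was therefore accepted. But then $z'\preceq c$, which contradicts $t>c_i$. □

### 3.2 Learning From the Corners

A finite set $C$ of points, stored with their labels, defines the hypothesis

$$h_C(x)=\max\{f(c): c\in C,\ x\preceq c\},$$

where the maximum of the empty set is 0. By (2), $h_C\le f$ everywhere. Adding points to $C$ can only raise $h_C$, so a point that is classified correctly stays so.

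**The Complete Algorithm:** The learner, shown in Figure 2, pushes each example that it gets wrong. Its parameters are

$$
K=(s+1)2^d,\qquad k=dK,\qquad n_0=\left\lceil\frac1{p^+}\ln\frac2\delta\right\rceil,\qquad n=\left\lceil\frac2\epsilon\left(k\ln\frac{2k}\epsilon+\ln\frac4\delta\right)\right\rceil .
$$

> **LearnByPushing**
>
> 1. Draw $n_0$ examples and let $p$ be the first one labeled 1. If there is none, fail.
> 2. Draw a fresh sample $S=(x^1,\dots,x^n)$ and set $C:=\emptyset$.
> 3. For each $x\in S$ in turn, if $h_C(x)\ne f(x)$, add $\mathrm{Push}(x)$ to $C$.
> 4. Return $h_C$.

Figure 2: A learner for agreements of boxes.

**Theorem 2** *LearnByPushing PAC-MEMB learns the agreement of $s$ boxes in $E^d$. It draws*

$$
n_0+n=O\!\left(\frac{2^d ds}{\epsilon}\log\frac{2^d s}{\epsilon}+\Big(\frac1\epsilon+\frac1{p^+}\Big)\log\frac1\delta\right)
$$

*examples and runs in time $O(n_0+sd^22^dn)$. In particular, with $m$ as in (1), its sample complexity is $O(m)$ and its time complexity is $O(sm)$.*

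**Proof:** Step 1 fails with probability $(1-p^+)^{n_0}\le\delta/2$. Suppose it succeeds, and fix $p$.

*Consistency.* When $x$ is pushed we have $h_C(x)<f(x)$, so $f(x)\ne0$ and Lemma 1 applies. Adding $\mathrm{Push}(x)$ makes $h_C$ correct on $x$, so the final hypothesis is correct on all of $S$. Each push changes $h_C$, and hence adds a new grid corner of one of $B_0,\dots,B_s$. There are thus at most $K$ pushes.

*Error.* Each point of $C$ has the form $(x^{j_1}_1,\dots,x^{j_d}_d)$, and so is named by a block of $d$ indices from $\{1,\dots,n\}$. The final $C$ is named by a list of at most $K$ blocks. There are at most $2n^k$ such lists.

Fix any one list before $S$ is drawn, and condition on the at most $k$ examples whose indices occur in it. Since $f$ and $p$ are fixed, this determines the hypothesis named by the list, while the other examples remain independent draws from $D$. If that hypothesis has error greater than $\epsilon$, it is correct on all of them with probability at most $e^{-\epsilon(n-k)}$. By the union bound, the output has error greater than $\epsilon$ with probability at most

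$$
2n^ke^{-\epsilon(n-k)}\;\le\;2\left(\frac{2k}{\epsilon}\right)^ke^{-\epsilon n/2}\;\le\;\frac\delta2 .
$$

The first inequality uses $\epsilon\le1$ and $u\le e^{u-1}$ at $u=\epsilon n/(2k)$. The second is the choice of $n$. The total failure probability is therefore at most $\delta$.

*Cost.* Step 1 inspects $n_0$ labels. Step 3 evaluates $h_C$ at $n$ points, in time $O(dK)$ each, and tries at most $Kdn$ moves, in time $O(d)$ each. The total time is $O(n_0+sd^22^dn)$.

To compare with (1), note that $n_0=O(m)$, so it suffices to check that $d^22^dn=O(m)$. We have

$$
d^22^dn=O\!\left(\frac{d^34^d}{\epsilon}\,s\log(2s)\log\frac{3^d}\epsilon+\frac{d^22^d}\epsilon\log\frac1\delta\right).
$$

Since $d^44^d=O(9^d)$, for $s\ge2$ these two terms are dominated by the second and first terms of (1), respectively. For $s=1$ both are dominated by the first term of (1). □

### 3.3 Learning Unions of Origin-incident Boxes

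In [7] the next result is a step toward the main theorem. Here it is a by-product of the proof.

**Corollary 3** *Unions of at most $s$ boxes of the form $[0,u_1]\times\dots\times[0,u_d]$ are PAC-MEMB learnable in time polynomial in $s$, $d$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** Let $f$ be the indicator function of the union. Skip Step 1 and take $p$ to be the origin, so that (2) holds. In the proof of Lemma 1, let $B$ be any target box containing $c$. Now $c_i\ge p_i$ for every $i$, so $c$ is the grid corner of $B$ that is largest in every coordinate. Each target box has at most one such corner, and the proof of Theorem 2 applies with $K=s$. □

## References

[1] Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] Amos Beimel and Eyal Kushilevitz. Learning boxes in high dimension. *Algorithmica*, 22:76–90, 1998.

[3] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

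[4] Nader H. Bshouty. Exact learning via the monotone theory. In *34th Annual Symposium on Foundations of Computer Science*, pages 302–311, 1993.

[5] Nader H. Bshouty, Paul W. Goldberg, Sally A. Goldman, and H. David Mathias. Exact learning of discretized geometric concepts. *SIAM Journal on Computing*, 28(2):674–699, 1998.

[6] Sally Floyd and Manfred K. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.

[7] Michael Frazier, Sally Goldman, Nina Mishra, and Leonard Pitt. Learning from a consistently ignorant teacher. Technical Report WUCS-94-02, Washington University, May 1994.

[8] Michael Frazier, Sally Goldman, Nina Mishra, and Leonard Pitt. Learning from a consistently ignorant teacher. *Journal of Computer and System Sciences*, 52(3):471–492, 1996.

[9] Nick Littlestone and Manfred K. Warmuth. Relating data compression and learnability. Unpublished manuscript, University of California, Santa Cruz, 1986.

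[10] Oliver Markgraf, Daniel Stan, and Anthony W. Lin. Learning union of integer hypercubes with queries. Technical report, arXiv:2105.13071, 2021.

[11] Leslie Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
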